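\documentclass[envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\st}{\star}
\newcommand{\la}{\lambda}
\newcommand{\g}{\gamma}
\newcommand{\mi}{\mathit}
\newcommand{\nat}{\mi{nat}}
\newcommand{\fst}{\mi{fst}}
\newcommand{\snd}{\mi{snd}}
\newcommand{\refl}{\mi{refl}}
\newcommand{\ev}{\mi{ev}}
\newcommand{\rt}{\mi{root}}
\newcommand{\nd}{\mi{node}}
\newcommand{\con}{\mi{con}}
\newcommand{\Good}{\mi{Good}}
\newcommand{\Gen}{\mi{Gen}}
\newcommand{\Code}{\mi{Code}}
\newcommand{\Sh}{\mi{Sh}}
\newcommand{\Pos}{\mi{Pos}}
\newcommand{\ar}{\mi{arg}}
\newcommand{\res}{\mi{res}}
\newcommand{\Sys}{\mi{Sys}}
\newcommand{\El}{\mi{El}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Inductive-recursive types from impredicativity\\
and function extensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

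\institute{}

\maketitle

\begin{abstract}
Blanqui showed that a class of inductive-recursive types can be added to
the impredicative sort of the Calculus of Inductive Constructions. In this
paper, we prove that, with function extensionality, this sort already
contains all the inductive-recursive types of Dybjer and Setzer. They may
decode into any type, however large, and they have a strong dependent
recursor. Their equations hold as provable identities rather than as
reductions. We also prove that the sort contains an infinite hierarchy of
universes, each closed under induction-recursion up to equivalence, and
hence Mahlo. The proofs use strong elimination on small inductive types and
dependent pairs of arbitrary types. They use neither choice nor uniqueness
of identity proofs.
\end{abstract}


\section{Introduction}
\label{sec-intro}

Type theories obtain large constructions in two different ways. The
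Calculus of Inductive Constructions (CIC) \cite{werner} has an
impredicative sort $\st$, whose elements we call {\em small} types.
Martin-L\"of's type theory uses universes instead and, more generally,
Dybjer's {\em induction-recursion} \cite{dybjer}, in which a small type $U$
is generated together with a decoding function $T:U\to D$. For instance,
with $D=\st$, a universe closed under products is given by:
\[
\begin{array}{l@{\qquad}l}
n:U & T\,n=\nat\\
\pi:\Pi(a:U)\,(Ta\to U)\to U & T(\pi\,a\,b)=\Pi(x:Ta)\,T(b\,x)
\end{array}
\]
In a predicative theory, this is a strong principle. Dybjer and Setzer
interpret it in set theory by means of a Mahlo cardinal \cite{ds99}, and
show that it makes the sort of small types an external Mahlo universe
\cite{ds03}.

Blanqui \cite{blanqui} brought the two approaches together. He gave
conditions under which inductive-recursive types can be added to $\st$,
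with their rewrite rules, without losing strong normalization. These
conditions ask $T$ to occur positively in the arguments of constructors,
which is not the case for $\pi$. The same paper studies the weak recursors
of {\em big} inductive families, whose constructors have predicate
arguments that are not parameters, and of an equality between terms of
different types. Our starting point is that these features are related: big
families and equality of types can be used to {\em define}
induction-recursion.

Let us see where the difficulty lies. The usual encoding
\cite{capretta,small} indexes codes by their decoding. For the universe
above, it gives a big family $I:\st\to\st$ with constructors of types:
\[
\begin{array}{l}
I\,\nat\\
\Pi(X:\st)(Y:X\to\st)\ I\,X\to(\Pi(x:X)\,I(Yx))\to I(\Pi(x:X)\,Yx)
\end{array}
\]
One may take $V=\Sigma(X:\st)\,IX$, with the first projection for $T$. But
$V$ is not small, and the encoding costs a universe level, as in
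\cite{mlcoq}. One may instead take the impredicative sum of the same
family, which is small. But this sum has no first projection. Such
projections cannot be added in general, since $\st$ would become a retract
of a small type and Girard's paradox would follow.

We prove that, for this family, the two sums are equivalent. Two codes that
no function into a small type can distinguish have the same constructor. By
induction, they have the same first argument. Their second arguments
therefore have the same domain, and can be compared pointwise. So $V$
embeds in the small sum. A second argument rebuilds an element of $V$ from
its image, by strong elimination on a small type only.

In the calculus of Section~\ref{sec-calc}, which includes function
extensionality, this method gives the following results.
\begin{itemize}
\item Every inductive-recursive definition in the sense of \cite{ds99},
over any type $D$, has a solution in $\st$ with a strong dependent recursor
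(Theorem~\ref{thm-ir}). The equations for $T$ and for the recursor are
provable identities.
\item Every family of small types indexed by a small type is contained in a
small universe which is itself closed, up to equivalence, under
induction-recursion (Theorem~\ref{thm-mahlo}). Such a universe has the
closure property of Setzer's Mahlo universe \cite{setzer}, and the
construction can be iterated.
\end{itemize}
These are definability results. We make no claim about normalization when
the equations are turned into rewrite rules.

Hancock {\em et al.} \cite{small} reduce induction-recursion to inductive
families when $D$ is small, which excludes universes. Hyland \cite{hyland}
observed that impredicativity gives initial algebras for endofunctors on
small types, and this has been developed inside type theory for inductive,
higher inductive and coinductive types \cite{afs,shulman,bgw}. That method
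takes a limit of all small algebras. It does not apply here, because
families $(U,T)$ have no terminal object when $D$ is large, and the problem
is to find even one small algebra. In realizability models, universes have
long been interpreted by partial equivalence relations on untyped codes
\cite{allen}. To our knowledge, it was not known that their existence
follows from the rules of the calculus.

We borrow several ideas. Describing small types by orthogonality comes from
\cite{hrr}, and Lemma~\ref{lem-conn} is a standard fact about modalities
\cite{rss}. In Section~\ref{sec-mahlo}, we use a pointwise form of the
local triviality of Cherubini and Rijke \cite{descent}, and the observation
of Kahle and Setzer \cite{kahle} that a subuniverse depends only on the
part of an operator that is used to build it.


\section{The calculus}
\label{sec-calc}

We assume some familiarity with dependent types, and reason informally
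inside an intensional type theory. The word {\em type} covers kinds such as
$\st$, and a type is {\em small} if it is of sort $\st$. The rules are the
following.

\begin{description}
\item[(P)] Types are closed under $\Pi$ and $\Sigma$, both with
$\eta$-conversion. The type $\Pi(x:A)B$ is small whenever $B$ is small,
whatever $A$ is. The type $\Sigma(x:A)B$ is small whenever $A$ and $B$ are.

\item[(E)] For every type $A$ and $a,b:A$, the identity type $a=b$ is
small. It has the usual eliminator into all types. (In CIC, it is an
inductive family whose only constructor has no argument.)

\item[(I)] Every strictly positive inductive family can be declared in
$\st$, with parameters, indices and non-recursive arguments of any type. It
has a {\em weak} recursor, that is, a dependent recursor into small types.
If the non-recursive arguments of its constructors and the domains of their
recursive arguments are small, it also has a {\em strong} recursor, into
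all types.

\item[(F)] Pointwise equal functions are equal.
\end{description}

This is a fragment of Coq with impredicative \texttt{Set}, plus the axiom
(F). By (I), we have the small types $0$, $1$, $2$ and $\nat$, binary sums
of small types, whose injections are disjoint and injective, and
$\W$-types. From Section~\ref{sec-ir} on, we also use the types of
Dybjer--Setzer codes. These are ordinary inductive types outside $\st$,
with recursion into all types.

A statement about all types is a schema, and ``there is'' always means that
a witness is given. We use the elementary theory of equivalences
\cite[Chapters 2--4]{hott}, but not univalence. In particular, a map is an
equivalence iff its fibers are contractible, precomposition with an
equivalence is an equivalence, and $\Pi$, $\Sigma$, $\W$ and identity types
preserve equivalences. A {\em proposition} is a type in which any two
elements are equal.

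The {\em total space} of a family $X:D\to\st$ is
$\Sigma X=\Sigma(d:D)\,Xd$. We say that $X$ is {\em bounded} if $\Sigma X$
is equivalent to a small type.


\section{Isolated points}
\label{sec-iso}

For a type $A$, let $LA:\st$ be the inductive type with the single
constructor $\eta:A\to LA$. In general it only has a weak recursor, which
makes every map from $A$ to a small type factor through $\eta$.

\begin{definition}[Components]
The {\em component} of $u:LA$ is $K_u=\Sigma(a:A)\,(\eta a=u)$. For
$k:K_u$, we write $|k|$ for $\fst\,k$. The component of $a:A$ is
$K_{\eta a}$, with {\em base point} $(a,\refl)$. A type $K$ is {\em
connected} if, for every small $X$, the map $X\to(K\to X)$ that forms
constant functions is an equivalence.
\end{definition}

Thus every map from a connected type to a small type is constant.

\begin{lemma}
\label{lem-conn}
Every component is connected.
\end{lemma}

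\begin{proof}
For $P:LA\to\st$, precomposition with $\eta$ is an equivalence from
$\Pi(v:LA)\,Pv$ to $\Pi(a:A)\,P(\eta a)$. Indeed, the weak recursor is a
section of it. It is also a retraction, by (F) and weak recursion into
identity types. Now take $Pv=((v=u)\to X)$. The first product is equivalent
to $X$, the second to $K_u\to X$, and the resulting map forms constant
functions.\qed
\end{proof}

\begin{definition}[Isolated points]
A point $a:A$ is {\em isolated} if $\Pi(a':A)\,(\eta a'=\eta a)\to a'=a$.
\end{definition}

By (P) and (E), this is a small type. It can therefore be proved by weak
recursion.

\begin{lemma}
\label{lem-const}
Let $a:A$ be isolated.
\begin{enumerate}
\item If $K$ is connected, $h:K\to A$, $k_0:K$ and $q:hk_0=a$, then there
is $p:\Pi(k:K)\,hk=a$ such that $pk_0=q$.
\item The component of $a$ is contractible.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
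\item Since $LA$ is small, $\eta(hk)=\eta(hk_0)=\eta a$. Hence we have
$p'k:hk=a$ for all $k$. Take $pk=p'k\cdot(p'k_0)^{-1}\cdot q$.

\item Apply (1) to $K=K_{\eta a}$, $hk=|k|$, the base point $k_0$ and
$q=\refl$. For $k=(a',r)$, let
$\theta k=(\mathrm{ap}_\eta(pk))^{-1}\cdot r$. This is the transport of $r$
along $pk$, and it belongs to the small type $\eta a=\eta a$. So
$\theta k=\theta k_0=\refl$, which proves $k=k_0$.\qed
\end{enumerate}
\end{proof}

\begin{lemma}[Closure properties]
\label{lem-clos}
\begin{enumerate}
\item Every point of a small type is isolated.
\item If $fx$ is isolated in $Bx$ for all $x:A$, then $f$ is isolated in
$\Pi(x:A)\,Bx$.
\item If $a$ is isolated in $A$ and $b$ is isolated in $Ba$, then $(a,b)$
is isolated in $\Sigma(x:A)\,Bx$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item The identity of a small type factors through $\eta$.

\item Let $K$ be the component of $f$. For each $x$, Lemma~\ref{lem-const}
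applied to $k\mapsto|k|\,x$ gives $|k|\,x=fx$. Hence $|k|=f$ by (F).

\item Let $K$ be the component of $(a,b)$, with base point $k_0$, and write
$|k|=(a_k,b_k)$. By Lemma~\ref{lem-const}, we have $pk:a_k=a$ with
$pk_0=\refl$. Transporting $b_k$ along $pk$ defines a map $K\to Ba$ whose
value at $k_0$ is $b$. By the same lemma, all its values are equal to $b$.
Hence $(a_k,b_k)=(a,b)$.\qed
\end{enumerate}
\end{proof}

Note that (3) assumes nothing about the other points of $A$, or about $Bx$
for other values of $x$. This is what allows us to use it in the middle of
an induction.


\section{Bounded families}
\label{sec-bounded}

We first treat definitions of one particular form. The general case is
reduced to it in the next section.

\begin{definition}[Signatures]
A {\em signature} consists of a type $D$, a point $d_0:D$, two families
$A,B:D\to\st$ and a map $c:\Pi(d:D)\,Ad\to(Bd\to D)\to D$. A family
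$Y:D\to\st$ is {\em closed} if it is equipped with elements of the types
\[
Yd_0\quad\mbox{and}\quad
\Pi(d:D)(x:Ad)(g:Bd\to D)\ Yd\to(\Pi y\ Y(gy))\to Y(c\,d\,x\,g).
\]
We denote by $I:D\to\st$ the inductive family with these two constructors.
\end{definition}

The family of Section~\ref{sec-intro} is obtained with $D=\st$, $d_0=\nat$,
$AX=1$, $BX=X$ and $c\,X\,\_\,Y=\Pi(x:X)\,Yx$.

Fix a signature. Let $V=\Sigma I$, let $t:V\to D$ be the first projection,
and let
\[
R=\Sigma(n:V)\ A(tn)\times(B(tn)\to V).
\]
The constructors of $I$ give $\rt:V$ and $\nd:R\to V$, with $t\,\rt=d_0$
and $t(\nd(n,x,f))=c\,(tn)\,x\,(t\circ f)$. By $\eta$-conversion, the weak
recursor of $I$ gives dependent recursion on $V$ into small types. The
recursive arguments of $\nd(n,x,f)$ are $n$ and the values of $f$.

\begin{lemma}[Separation]
\label{lem-sep}
Every point of $V$ is isolated. Hence $K_u$ is a proposition for all
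$u:LV$.
\end{lemma}

\begin{proof}
Define $\chi:V\to 1+LR$ by $\chi\,\rt=\mi{inl}\,()$ and
$\chi(\nd\,w)=\mi{inr}(\eta w)$. Since $1+LR$ is small, $\eta v'=\eta v$
implies $\chi v'=\chi v$.

We prove that $v$ is isolated by induction on $v$. It suffices to prove the
small type $(\chi v'=\chi v)\to v'=v$, which we do by cases on $v'$. If $v$
and $v'$ have different constructors, the hypothesis is absurd. If both are
$\rt$, we are done. Otherwise $v=\nd\,w$, $v'=\nd\,w'$ and
$\eta w'=\eta w$. Write $w=(n,x,f)$. By induction hypothesis, $n$ and the
values of $f$ are isolated, and $x$ belongs to a small type. By
Lemma~\ref{lem-clos}, $w$ is isolated in $R$. So $w'=w$ and $v'=v$.

Finally, if $k:K_u$, then $u=\eta|k|$, and $K_u$ is contractible by
Lemma~\ref{lem-const}.\qed
\end{proof}

It remains to find a point in each component. We cannot do so by recursion
on $u:LV$, since $K_u$ is not small. We therefore build a small tree from
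which the point can be computed.

\begin{theorem}[Boundedness]
\label{thm-bounded}
For every signature, $\eta:V\to LV$ is an equivalence. In particular, the
closed family $I$ is bounded.
\end{theorem}

\begin{proof}
For $u:LV$, consider the small types
\[
\bar Au=\Pi(k:K_u)\,A(t|k|)\qquad\mbox{and}\qquad
\bar Bu=\Pi(k:K_u)\,B(t|k|).
\]
Given $k:K_u$, the type $K_u$ is contractible. So the evaluation maps
$\ev_k:\bar Au\to A(t|k|)$ and $\ev_k:\bar Bu\to B(t|k|)$ are equivalences.
For $x:\bar Au$, $f:\bar Bu\to LV$, $k:K_u$ and
$l:\Pi(z:\bar Bu)\,K_{fz}$, let
\[
\mi{build}(x,f,k,l)=\nd\big(|k|,\ xk,\ \la y.\,|l(\ev_k^{-1}y)|\big):V.
\]
Let $\Good:LV\to\st$ be the inductive family with the constructors:
\[
\begin{array}{r@{\ }l}
g_0: & \Good(\eta\,\rt)\\[1mm]
g_1: & \Pi(u\,u':LV)(x:\bar Au)(f:\bar Bu\to LV)\\
& \quad(e:\Pi k\,l\ \ \eta(\mi{build}(x,f,k,l))=u')\\
& \quad\Good\,u\to(\Pi z\ \Good(fz))\to\Good\,u'
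\end{array}
\]
All the arguments are small, the type of $e$ by impredicativity. So $\Good$
has a strong recursor.

We use it to define a map $\Good\,u\to K_u$. To $g_0$ we associate
$(\rt,\refl)$. In the case of $g_1$, the recursive calls give $k:K_u$ and
$l:\Pi z\,K_{fz}$, and we take $(\mi{build}(x,f,k,l),\,e\,k\,l):K_{u'}$.

We now prove $\Good(\eta v)$ by induction on $v$. For $\rt$, we use $g_0$.
Let $v=\nd(n,a,h)$. We apply $g_1$ with
\[
u=\eta n,\qquad u'=\eta v,\qquad x=\ev_{k_1}^{-1}a,\qquad
fz=\eta(h(zk_1)),
\]
where $k_1=(n,\refl)$. The two recursive premises are induction hypotheses.
To define $e$, note that $k$ and $l$ range over propositions. It is thus
enough to consider $k_1$ and $l_1=\la z.\,(h(zk_1),\refl)$, for which we
have
\[
\mi{build}(x,f,k_1,l_1)=
\nd\big(n,\ \ev_{k_1}(\ev_{k_1}^{-1}a),\
h\circ\ev_{k_1}\circ\ev_{k_1}^{-1}\big)=v.
\]
Since $\Good\,u$ is small, the weak recursor of $LV$ gives $\Good\,u$ for
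all $u$. So every fiber $K_u$ of $\eta$ is an inhabited proposition.\qed
\end{proof}

Up to this point, we have used no inductive type outside $\st$.


\section{Inductive-recursive types}
\label{sec-ir}

We recall the codes of \cite{ds99}. In view of Section~\ref{sec-mahlo}, we
take the types that occur in a code from an arbitrary family $E:M\to\st$.
The original codes are those for which $M=\st$ and $E$ is the identity.

\begin{definition}[Codes]
For a type $D$, the inductive type $\Code_E(D)$ has the constructors:
\begin{itemize}
\item $\iota(d)$, with $d:D$;
\item $\sigma(m,F)$, with $m:M$ and $F:Em\to\Code_E(D)$;
\item $\delta(m,G)$, with $m:M$ and $G:(Em\to D)\to\Code_E(D)$.
\end{itemize}
A code $\g$ has a type $\Sh\,\g$ of {\em shapes}. A shape $s$ has a small
type $\Pos\,s$ of {\em positions}, a map $\ar\,s:\Pos\,s\to D$ and a {\em
result} $\res\,s:D$. They are defined by recursion on $\g$ as follows.
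\begin{itemize}
\item $\iota(d)$ has one shape, with no position and with result $d$.
\item $\Sh(\sigma(m,F))=\Sigma(x:Em)\,\Sh(Fx)$. The data of $(x,s)$ are
those of $s$.
\item $\Sh(\delta(m,G))=\Sigma(g:Em\to D)\,\Sh(Gg)$. The shape $(g,s)$ has
positions $Em+\Pos\,s$, map $[g,\ar\,s]$ and result $\res\,s$.
\end{itemize}
For $X:D\to\st$, let $[\g]X=\Sigma(s:\Sh\,\g)\,\Pi(p:\Pos\,s)\,X(\ar\,s\,p)$.
For $w=(s,f)$ in $[\g]X$, we also write $\Pos\,w$ and $\res\,w$.
\end{definition}

With $U=\Sigma X$ and $T=\fst$, regrouping pairs gives:
\begin{equation}
\label{eq-ds}
\begin{array}{r@{\ \simeq\ }l}
{[\iota(d)]X} & 1\\
{[\sigma(m,F)]X} & \Sigma(x:Em)\,[Fx]X\\
{[\delta(m,G)]X} & \Sigma(f:Em\to U)\,[G(T\circ f)]X
\end{array}
\end{equation}
These are the clauses by which Dybjer and Setzer define the arguments of
the constructor of $U$. The positions are the recursive arguments, and the
result is the value prescribed for $T$.

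\begin{definition}[Solutions]
A {\em solution} of $\g$ is a bounded family $X:D\to\st$ with a map
$\con:\Pi(w:[\g]X)\,X(\res\,w)$ and the following strong recursor. For
every family of types $P(d,x)$ over $d:D$ and $x:Xd$, small or not, and
every
\[
\mi{step}:\Pi((s,f):[\g]X)\ (\Pi p\ P(\ar\,s\,p,fp))\to
P(\res\,s,\con(s,f)),
\]
there is $\mi{rec}:\Pi d\,x\ P(d,x)$ such that, leaving $d$ implicit,
\[
\mi{rec}(\con(s,f))=\mi{step}\,(s,f)\,(\la p.\,\mi{rec}(fp)).
\]
\end{definition}

Given a solution, take a small $U$ with an equivalence $e:U\to\Sigma X$,
and let $T=\fst\circ e$. Transport along $e$ and (\ref{eq-ds}) gives the
introduction and elimination rules of \cite{ds99}, with the equality rules
as identities. In a theory with equality reflection, these identities are
conversions.

Call a type an {\em $E$-type} if it is equipped with an equivalence to some
$Em$.

\begin{lemma}[From signatures to codes]
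\label{lem-codes}
Assume that:
\begin{description}
\item[(H1)] $0$, $1$ and $2$ are $E$-types and, for all $a:M$, $b:Ea\to M$
and $x,x':Ea$, so are $x=x'$ and $Q(y:Ea)\,E(by)$ for
$Q\in\{\Pi,\Sigma,\W\}$.
\item[(H2)] Every signature in which all $Ad$ and $Bd$ are $E$-types has a
closed family whose total space is an $E$-type.
\end{description}
Then every $\g:\Code_E(D)$ has a solution whose total space is an $E$-type.
\end{lemma}

\begin{proof}
By (H1) and invariance under equivalence, $E$-types are closed under $\Pi$,
$\Sigma$ and identity types, and small ones under $+$ and $\W$.

We first construct a family with a constructor but no recursor. The idea is
to read the arguments one at a time, and to use what is left of the code as
a state. Let $\mi{done}(\g')$ be $1$ if $\g'$ is of the form $\iota(d)$,
and $0$ otherwise. Let $\mi{val}:\Pi\g'\,(\mi{done}(\g')\to D)$ satisfy
$\mi{val}(\iota(d),\_)=d$. Consider the following signature on
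$\Code_E(D)$, with initial point $\g$:
\[
\begin{array}{c@{\quad}|@{\quad}c@{\qquad}c@{\qquad}l}
\g' & A\g' & B\g' & c\,\g'\,x\,h\\\hline
\iota(d) & 0 & 0 & \mbox{(no case)}\\
\sigma(m,F) & Em & 0 & Fx\\
\delta(m,G) & 1 & Em &
\sigma\big(m_h,\ \la o.\,G(\la y.\,\mi{val}(hy,oy))\big)
\end{array}
\]
Here $m_h$ is given by (H1) with $Em_h\simeq\Pi(y:Em)\,\mi{done}(hy)$, and
this equivalence is applied to $o$ implicitly. Let $Y$ be given by (H2),
and let $Zd=Y(\iota(d))$. Then
$\Sigma Z\simeq\Sigma(v:\Sigma Y)\,\mi{done}(\fst\,v)$ is an $E$-type.

We define a map $Y\g'\to\Pi(w:[\g']Z)\,Z(\res\,w)$ by recursion on $\g'$.
For $\iota(d)$, we return the given element of $Y(\iota(d))$. For
$\sigma(m,F)$, the shape of $w$ begins with some $x:Em$. Since $Y$ is
closed, we get an element of $Y(Fx)$, and we continue with the rest of $w$.
For $\delta(m,G)$, $w$ provides $g:Em\to D$ and elements of $Y(\iota(gy))$
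for all $y$. Closure with $h=\iota\circ g$ gives an element of
$Y(\sigma(m_h,\la o.\,Gg))$. As $Em_h$ is inhabited, a second use of
closure gives an element of $Y(Gg)$, and we continue with the rest of $w$.
Since $Y\g$ is inhabited, we obtain
$\alpha:\Pi(w:[\g]Z)\,Z(\res\,w)$.

We now obtain the recursor as in \cite{small}. Let $J=\Sigma Z$ and
$S=[\g]Z$. By recursion on $\g$ and (\ref{eq-ds}), $S$ and every $\Pos\,w$
are $E$-types. For $w=(s,f):S$, let $\mi{tgt}\,w=(\res\,s,\alpha w)$ and
$\mi{src}\,w\,p=(\ar\,s\,p,fp)$. We need a family $\Gen:J\to\st$ generated
by
\[
\mi{gen}:\Pi(w:S)\ (\Pi p\ \Gen(\mi{src}\,w\,p))\to\Gen(\mi{tgt}\,w).
\]
Take an equivalence $e:S_0\to S$ with $S_0$ small, and declare $\Gen$ with
an argument $w_0:S_0$ in place of $w$, reading $ew_0$ for $w$. Then $\Gen$
has a strong recursor. Since precomposition with $e$ is an equivalence, its
constructor is equal to $\mi{gen}\circ e$ for some $\mi{gen}$ as above. So
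the recursor applies to $\mi{gen}$, and its equation holds at every $ew_0$,
hence at every $w$. Let
\[
Xd=\Sigma(z:Zd)\,\Gen(d,z),\qquad
\con(s,f)=(\alpha w,\ \mi{gen}\,w\,(\snd\circ f)),
\]
where $w=(s,\fst\circ f)$. By $\eta$-conversion, recursion on $\Gen$ into
the family $P(d,(z,-))$ is the required recursor for $X$.

It remains to see that $\Sigma X\simeq\Sigma\Gen$ is an $E$-type. We use
the standard reduction of inductive families to $\W$-types \cite{gh}. On
$N=\W(w_0:S_0)\,\Pos(ew_0)$, define by recursion:
\[
\begin{array}{r@{\ =\ }l}
\mi{top}(\sup(w_0,h)) & \mi{tgt}(ew_0)\\
\mi{ok}(\sup(w_0,h)) &
\Pi p\ \ (\mi{top}(hp)=\mi{src}\,(ew_0)\,p)\times\mi{ok}(hp)
\end{array}
\]
Then $\Gen\,j\simeq\Sigma(r:N)\,(\mi{top}\,r=j)\times\mi{ok}\,r$. The two
maps are defined by recursion on $\Gen$ and on $r$, and they are inverse by
the same inductions and (F). Hence $\Sigma\Gen\simeq\Sigma(r:N)\,\mi{ok}\,r$.
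Now $N$ is an $E$-type, and so is $\mi{ok}\,r$ by recursion on $r$.\qed
\end{proof}

\begin{theorem}[Induction-recursion]
\label{thm-ir}
In the calculus of Section~\ref{sec-calc}, for every type $D$, every
Dybjer--Setzer code over $D$ has a solution.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem-codes} with $E$ the identity of $\st$. Condition (H1)
is clear, and (H2) is Theorem~\ref{thm-bounded}.\qed
\end{proof}

The construction is carried out inside the calculus, so the code may be a
variable or depend on parameters.


\section{Non-strictly positive definitions}
\label{sec-pos}

In \cite{blanqui}, constructors may also have non-strictly positive
arguments. The next result shows that many such arguments raise no new
problem of size. It does not provide a strong recursor for them.

\begin{corollary}
Let $\Phi$ map each $Y:D\to\st$ to a family of types over $D$. Assume that
there are a Dybjer--Setzer code $\g$ and maps
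$\Phi\,Y\,d\to\Sigma(w:[\g]Y)\,(\res\,w=d)$ for all $Y$ and $d$. Let
$X:D\to\st$ have a weak iterator for $\Phi$, that is, an element of
\[
\Pi(Y:D\to\st)\ (\Pi d\ (\Phi\,Y\,d\to Yd))\to\Pi d\ (Xd\to Yd).
\]
Then $X$ is bounded.
\end{corollary}

\begin{proof}
A solution $Y$ of $\g$ has maps $\Phi\,Y\,d\to Yd$. So there are maps
$h_d:Xd\to Yd$, and
$\Sigma X\simeq\Sigma((d,y):\Sigma Y)\,\Sigma(x:Xd)\,(h_dx=y)$. This is a
sum of small types over a type equivalent to a small one.\qed
\end{proof}

For instance, let $U=\Sigma Y$, $T=\fst$, and let $B$ be small. The map
$h\mapsto\la k.\,h(k\circ T)$ sends $(U\to B)\to B$ to $(D\to B)\to B$, and
$(U\to B)\to U$ to $(D\to B)\to U$. As $D\to B$ is small, these are
arguments of the kinds $\sigma$ and $\delta$. The corollary thus applies
when the rest of the constructor is given by a code that depends on such an
argument only through its image.


\section{Mahlo universes}
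\label{sec-mahlo}

We now look for a {\em small} universe that is closed under
induction-recursion. By Lemma~\ref{lem-codes}, it must contain the type
generated by every signature whose families $A$ and $B$ it contains. We
cannot add one code for each signature, since signatures involve arbitrary
types $D$. But only the values of $A$ and $B$ at generated points matter.

\begin{definition}[Systems]
Let $N:\st$ and $A,B:N\to\st$, and let
$R_N=\Sigma(n:N)\,An\times(Bn\to N)$. A {\em system} on $(N,A,B)$ consists
of $\rt:N$ and $\nd:R_N\to N$, a proof that $[\rt,\nd]:1+R_N\to N$ is an
equivalence, and a proof of the induction principle of $\rt$ and $\nd$ for
all $P:N\to\st$. By (P), the type $\Sys(N,A,B)$ of systems is small.
\end{definition}

Systems can be transported along equivalences of $N$, $An$ and $Bn$.

\begin{lemma}
\label{lem-sys}
For every signature, with $V$ and $t$ as in Section~\ref{sec-bounded}, there
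is a system on $(LV,\ A\circ t\circ\eta^{-1},\ B\circ t\circ\eta^{-1})$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm-bounded}, the constructors and the induction principle
of $V$ can be transported to $N=LV$, and $R\simeq R_N$. Since $1+R_N$ is
small, case analysis on $V$ defines a map $N\to 1+R_N$. It is a left
inverse of $[\rt,\nd]$ by computation, and a right inverse by case
analysis.\qed
\end{proof}

Fix $M_0:\st$ and $E_0:M_0\to\st$. Enlarging $M_0$, we may assume that $0$,
$1$, $2$ and $\nat$ are values of $E_0$. Let $C:\st\to\st$ be the inductive
family with six constructors, of the following types, where
$Q\in\{\Pi,\Sigma,\W\}$:
\[
\begin{array}{l}
\Pi(i:M_0)\ C(E_0i)\\
\Pi(X:\st)(Y:X\to\st)\ CX\to(\Pi x\ C(Yx))\to C(Q(x:X)\,Yx)\\
\Pi(X:\st)(x\,x':X)\ CX\to C(x=x')\\
\Pi(N:\st)(A\,B:N\to\st)\ \Sys(N,A,B)\to(\Pi n\ C(An))\to(\Pi n\ C(Bn))\to CN
\end{array}
\]
Let $\cV=\Sigma C$ and $T=\fst$. As before, we have recursion on $\cV$ into
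small types, with constructors $\con_j:R_j\to\cV$, where:
\[
\begin{array}{l@{\qquad}l}
R_{\mi{base}}=M_0 & R_{\mi{id}}=\Sigma(a:\cV)\ Ta\times Ta\\
R_Q=\Sigma(a:\cV)\,(Ta\to\cV) &
R_{\mi{sys}}=\Sigma(N:\st)(a\,b:N\to\cV)\,\Sys(N,T\circ a,T\circ b)
\end{array}
\]

Lemma~\ref{lem-sep} does not extend to $\cV$ by the same proof, since the
argument $N$ is not the decoding of an earlier argument. We prove instead
that it is determined up to equivalence. Call $v:\cV$ {\em regular} if the
small type
\[
\Pi(v':\cV)\ (\eta v'=\eta v)\to(Tv'\simeq Tv)
\]
is inhabited. For $X:K\to\st$, let $\Gamma X=\Pi(k:K)\,Xk$, which is small.
Call $X$ {\em trivial} if every evaluation map $\ev_k:\Gamma X\to Xk$ is an
equivalence.

\begin{lemma}
\label{lem-triv}
Let $K$ be connected.
\begin{enumerate}
\item If $X_0$ is small and $Xk\simeq X_0$ for all $k$, then $X$ is trivial.
\item If $h:K\to\cV$ and $hk_0$ is regular for some $k_0$, then $T\circ h$
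is trivial.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), we may assume that $X$ is constantly $X_0$. Then $\ev_k$ is a left
inverse of the equivalence $X_0\to(K\to X_0)$. For (2), $\eta\circ h$ is
constant, so $T(hk)\simeq T(hk_0)$ for all $k$, and (1) applies.\qed
\end{proof}

\begin{lemma}[Regularity]
\label{lem-reg}
Every point of $\cV$ is regular.
\end{lemma}

\begin{proof}
We proceed by induction on $v=\con_jw$. Define $\chi$ from $\cV$ to the sum
of the six small types $LR_i$ by sending $\con_iw'$ to $\eta w'$ in the
$i$-th summand. If $\eta v'=\eta v$, then $\chi v'=\chi v$. Since
$Tv'\simeq Tv$ is small, we may reason by cases on $v'$, and assume that
$v'=\con_jw'$ with $\eta w'=\eta w$. Let $K$ be the component of $w$ in
$R_j$, with base point $k_0$. It suffices to prove that $T(\con_j|k|)$ is
equivalent to a type that does not depend on $k:K$.

\smallskip\noindent{\em Base.}
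The map $k\mapsto|k|$ is constant since $M_0$ is small.

\smallskip\noindent{\em Case $Q$.}
Write $|k|=(a_k,b_k)$. By induction hypothesis and Lemma~\ref{lem-triv},
the family $Xk=Ta_k$ is trivial. For every $s:\Gamma X$, so is
$Y_sk=T(b_k(sk))$, because $b_{k_0}(sk_0)$ is a recursive argument of $v$.
Evaluation at $k$ therefore gives
\[
Q(s:\Gamma X)\ \Gamma Y_s\ \simeq\ Q(x:Ta_k)\ T(b_kx).
\]

\smallskip\noindent{\em Identity.}
Write $|k|=(a_k,x_k,x'_k)$. Again $Xk=Ta_k$ is trivial. So $x_k=x'_k$ is
equivalent to the identity type $(\la k.\,x_k)=(\la k.\,x'_k)$ of
$\Gamma X$.

\smallskip\noindent{\em System.}
Here $|k|$ consists of $N_k$, $a_k$, $b_k$ and a system with constructors
$\rt_k$ and $\nd_k$. We do not yet know that $k\mapsto N_k$ is trivial.
However, for every section $s:\Gamma N$, the families
\[
A_sk=T(a_k(sk))\qquad\mbox{and}\qquad B_sk=T(b_k(sk))
\]
are trivial, because $a_{k_0}(sk_0)$ and $b_{k_0}(sk_0)$ are recursive
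arguments of $v$. We can thus apply the constructors to sections. For
$x:\Gamma A_s$ and $f:\Gamma B_s\to\Gamma N$, let
\[
\widetilde{\rt}=\la k.\,\rt_k,\qquad
\widetilde{\nd}(s,x,f)=\la k.\,\nd_k\big(sk,\ xk,\
\la y.\,f(\ev_k^{-1}y)\,k\big).
\]
Let $H:\Gamma N\to\st$ be the inductive family with constructors of types
$H\,\widetilde{\rt}$ and
$\Pi s\,x\,f\ Hs\to(\Pi z\,H(fz))\to H(\widetilde{\nd}(s,x,f))$. The type
$G=\Sigma H$ is small and does not depend on $k$. For $g:G$, we write $A_g$
and $B_g$ for $A_{\fst\,g}$ and $B_{\fst\,g}$.

Fix $k$, and let $\pi:G\to N_k$ be given by $\pi g=(\fst\,g)\,k$. We prove
that $\pi$ is an equivalence. The constructors of $H$ give
\[
G\ \simeq\ 1+\Sigma(g:G)\ \Gamma A_g\times(\Gamma B_g\to G).
\]
Under this equivalence and $[\rt_k,\nd_k]$, the map $\pi$ becomes $1+\psi$,
where
\[
\psi(g,x,f)=(\pi g,\ \ev_kx,\ \pi\circ f\circ\ev_k^{-1}).
\]
Let $\Psi n$ be the fiber of $\pi$ over $n:N_k$. Its contractibility is a
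small type, which we prove by the induction principle of the $k$-th system.
The fiber over $\rt_k$ is that of $1+\psi$ over the left summand, which is
contractible. The fiber over $\nd_k(n,x_0,h)$ is that of $\psi$ over
$(n,x_0,h)$. By induction hypothesis, $\Psi n$ is contractible, say with
center $(g,p)$, and by induction on $p$ we may assume that $n$ is $\pi g$.
The fiber of $\psi$ is then the product of the fiber of $\ev_k$ over $x_0$
and the fiber of $f\mapsto\pi\circ f\circ\ev_k^{-1}$ over $h$. The first is
contractible since $A_g$ is trivial. The second is equivalent to
$\Pi y\ \Psi(hy)$, which is contractible by induction hypothesis. Hence
$N_k\simeq G$.\qed
\end{proof}

For $u:L\cV$, let $\El\,u=\Pi(k:K_u)\,T|k|$. By Lemmas~\ref{lem-triv} and
\ref{lem-reg}, evaluation at the base point gives, for all $v:\cV$,
\begin{equation}
\label{eq-el}
\El(\eta v)\simeq Tv.
\end{equation}
So one family indexed by a small type lists all the types of $C$ up to
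equivalence. We use it to replace the large argument $N$ by a small one.

\begin{theorem}[Mahlo universes]
\label{thm-mahlo}
In the calculus of Section~\ref{sec-calc}, for all $M_0:\st$ and
$E_0:M_0\to\st$, there are $M:\st$ and $E:M\to\st$ such that:
\begin{enumerate}
\item $0$, $1$, $2$, $\nat$ and every $E_0i$ are equal to values of $E$;
\item for all $a:M$, $b:Ea\to M$ and $x,x':Ea$, so are $x=x'$ and
$Q(y:Ea)\,E(by)$ for $Q\in\{\Pi,\Sigma,\W\}$;
\item for every type $D$, every $\g:\Code_E(D)$ has a solution whose total
space is equivalent to a value of $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the Dybjer--Setzer code over $\st$ that chooses, by $\sigma$, one
of the six codes below. We identify $1\to\st$ with $\st$.
\[
\begin{array}{l}
\sigma(M_0,\la i.\,\iota(E_0i))\\
\delta(1,\la A.\,\delta(A,\la B.\,\iota(Q(y:A)\,By)))
\qquad\mbox{for }Q\in\{\Pi,\Sigma,\W\}\\
\delta(1,\la A.\,\sigma(A\times A,\la(x,x').\,\iota(x=x')))\\
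\sigma(L\cV,\la u.\,\delta(\El\,u,\la A.\,\delta(\El\,u,\la B.\,
\sigma(\Sys(\El\,u,A,B),\la\_.\,\iota(\El\,u)))))
\end{array}
\]
By Theorem~\ref{thm-ir}, it has a solution $X:\st\to\st$. Take a small $M$
with an equivalence $e:M\to\Sigma X$, and let $E=\fst\circ e$. Then $XN$ is
inhabited iff $N$ is equal to a value of $E$. The first five constructors
give (1) and (2), hence (H1). Each constructor of $X$ is an instance of a
constructor of $C$. So recursion on $X$ gives maps $XN\to CN$, and we have
$C(Em)$ for all $m:M$.

We now check (H2). Consider a signature with $Ad\simeq E(ad)$ and
$Bd\simeq E(bd)$ for some $a,b:D\to M$, and let $V=\Sigma I$ be as in
Section~\ref{sec-bounded}. By Theorem~\ref{thm-bounded} and
Lemma~\ref{lem-sys}, $V$ is equivalent to a small $N$ that carries a system
with families $E\circ a'$ and $E\circ b'$, for some $a',b':N\to M$. The
last constructor of $C$ gives $v:\cV$ with $Tv=N$. By (\ref{eq-el}),
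$N\simeq\El(\eta v)$. We transport the system along this equivalence. Its
families still consist of values of $E$, so the last constructor of $X$
gives an element of $X(\El(\eta v))$. Hence $V\simeq\El(\eta v)$ is an
$E$-type. This proves (H2), and (3) follows by Lemma~\ref{lem-codes}.\qed
\end{proof}

Property (3) contains the closure property of Setzer's universe
\cite{setzer}. Let $\mi{Fam}=\Sigma(a:M)\,(Ea\to M)$, and let
$f:\mi{Fam}\to\mi{Fam}$ have components $f_1$ and $f_2$. Take $D=M$, write
$1$ for a code of the unit type, and consider the two constructors:
\[
\begin{array}{l}
\delta(1,\la a.\,\delta(a,\la b.\,\iota(f_1(a,b))))\\
\delta(1,\la a.\,\delta(a,\la b.\,\sigma(f_1(a,b),\la z.\,
\iota(f_2(a,b)\,z))))
\end{array}
\]
Add similar constructors for $0$, $1$, $2$, $\nat$ and the type formers of
(2). A solution is a subuniverse $U\to M$ closed under $f$, and $U$ has a
code in $M$ up to equivalence.

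\begin{corollary}[Hierarchy]
There are $M_n:\st$ and $E_n:M_n\to\st$, for $n:\nat$, such that each $E_n$
has $0$, $1$, $2$ and $\nat$ among its values and satisfies (2) and (3) of
Theorem~\ref{thm-mahlo}, and such that $M_n$ and all the values of $E_n$
are equal to values of $E_{n+1}$.
\end{corollary}

\begin{proof}
The construction of Theorem~\ref{thm-mahlo} is a function from
$\Sigma(M:\st)\,(M\to\st)$ to itself. We iterate it by strong recursion on
$n$. We first apply it to the empty family, and then to the family on
$1+M_n$ that lists $M_n$ and the values of $E_n$.\qed
\end{proof}


\section{Conclusion}

By comparing a large type with its impredicative reflection, we proved that
CIC with function extensionality defines all the inductive-recursive types
of Dybjer and Setzer, with equations up to identity, and a hierarchy of
Mahlo universes, all inside its impredicative sort.

Neither impredicativity nor strong elimination can simply be dropped.
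Without the strong recursors of (I), $\st$ can be interpreted by two truth
values, and no family indexed by a small type contains both $0$ and $1$. If
$\st$ is predicative, it can be interpreted by $V_\kappa$ for the least
inaccessible $\kappa$, even in the presence of a separate impredicative
sort of propositions. Then no small family containing $2$ and $\nat$ is
closed under $\Pi$ and $\Sigma$, since the supremum of its cardinalities
would be a smaller inaccessible. We do not know whether function
extensionality can be removed, or whether the decoding equations can be
made to hold by conversion in an intensional calculus.


\end{document}
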